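# Which Program Equations Can a Compositional Gradient Estimator Respect?

Claude

*Autonomous unpublished manuscript*

**Abstract.** ADEV differentiates the expected value of a probabilistic program by attaching an unbiased derivative rule to each sampling primitive. Programs with the same meaning can receive different estimators. We ask which program equations a choice of rules can respect, and find that a few equations nearly determine the estimator.

No unbiased rule for a coin flip that sees the rest of the program through finitely many independent runs respects dead-code elimination. Next consider *weighted* rules, which combine such runs linearly, with square-integrable coefficients drawn in advance, and which estimate the derivative of a parameter-free program as zero. Suppose that three rewrites preserve the variance of such a rule: exchanging the branches of a flip, reassociating nested flips, and deleting a constant flip just before a return. Then, on every program built from flips, its variance is $\kappa$ times that of REINFORCE, for a single constant $\kappa$. If $\kappa<1$, a sequence of $n$ fair flips costs at least $(2-\kappa)^n$ in expectation, and this base is optimal. If the primal coefficients are nonnegative, only REINFORCE and exact enumeration remain. Finally, among all unbiased rules, including nonlinear and adaptive ones, the rules that respect these three equations in distribution and commute with uniform sampling are exactly REINFORCE with a constant baseline.

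## 1 Introduction

Probabilistic programs are rewritten all the time. A compiler deletes unused samples and reorders independent ones. A library implements a three-way choice as two coin flips, nested in whichever way is convenient. None of this changes the distribution that a program denotes.

It can change the program's gradient estimator. ADEV [Lew et al. 2023] estimates the derivative of an expected value by replacing each sampling primitive with a built-in derivative, which we call a *rule*. Its authors note that the result is intensional: it depends on how the program is written. They supply two rules for a coin flip. One enumerates both outcomes, and the other samples an outcome and applies REINFORCE [Williams 1992].

The following three programs have the same meaning. Here $r(u)$ is $1$ if $u\le\frac12$ and $0$ otherwise. The table gives the variance of the derivative estimate.

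| Program | Enumeration | REINFORCE |
|---|---|---|
| `b ← flip θ; u ← uniform; return r(u)` | $1/2$ | $1/(2\theta(1-\theta))$ |
| `u ← uniform; b ← flip θ; return r(u)` | $0$ | $1/(2\theta(1-\theta))$ |
| `u ← uniform; return r(u)` | $0$ | $0$ |

Enumeration is sensitive to reordering, and both rules are sensitive to dead code. Could a better rule be insensitive to both? More generally, which equations can a rule respect, and which rules respect them?

***Contributions.*** We work in ADEV's interface, where repeated runs of the rest of the program are independent.

1. **Dead code.** No correct, almost surely terminating rule for `flip` respects dead-code elimination. For rules with a bounded number of calls, we give a sharp lower bound on the noise that a dead flip adds (Theorem 3.1).
2. **Reordering.** We characterize when two weighted rules, for nondegenerate discrete or non-smooth primitives, can be reordered without changing the variance. A weighted rule that can be reordered with `uniform` gains nothing from making more than one call (Theorem 4.4).
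3. **Reassociation.** A weighted rule for `flip` whose variance is invariant under three elementary equations has a fixed multiple of REINFORCE's variance on all programs built from flips. Any multiple below one has exponential cost (Theorem 5.1).
4. **Arbitrary rules.** The same three equations and commutation with `uniform`, all required in distribution, characterize REINFORCE with a constant baseline (Theorem 6.1).

***Key challenges.***

1. **Challenge: Comparing variances for unknown rules.** A rule may make any number of calls, with correlated weights.

   **Solution: Covariances as ring elements.** We store covariances in the tensor square of the dual numbers. The effect of reordering then becomes a $2\times2$ determinant, which vanishes only if both rules share one invariant $\kappa$ (Sec. 4).

2. **Challenge: Controlling the dependence on tangents.** We assume no continuity of a rule in its parameter.

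   **Solution: Reversibility.** The tangents of two nested flips can cancel, but the noise they add cannot. Hence a tangent must act without adding noise of its own (Secs. 5 and 6).

## 2 Background: Rules and Program Equations

### 2.1 Rules

Let $\mathbb D=\mathbb R[\varepsilon]/(\varepsilon^2)$ be the dual numbers. We write $w=\bar w+\dot w\varepsilon$ for the primal and tangent parts.

ADEV translates a probabilistic term into a function of a *continuation*, which assigns to each possible result a sampler of dual numbers. The translation returns another such sampler, and the tangent of the final output is the derivative estimate. The rule for `uniform` draws $u$ and runs the continuation once at $u$.

The parameter of a flip is a dual number $a=p+\dot p\varepsilon$ with $0<p<1$. Put $a_1=a$ and $a_0=1-a$, and write
$$a_b=p_b(1+s_b\varepsilon),\qquad b\in\{0,1\}.$$
Thus $p_b$ is the probability of outcome $b$, and $s_b$ is its score.

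**Definition 2.1** (correct rule). A *rule for flip* assigns to each $a$ a map $T_a$ from pairs of integrable laws on $\mathbb D$ to integrable laws on $\mathbb D$, taking measurable families to measurable families. It is *correct* if
$$m(T_a(\mu,\nu))=a\,m(\mu)+(1-a)\,m(\nu),$$
where $m$ denotes the mean.

This is the specification that ADEV's logical relation imposes on `flip` [Lew et al. 2023, Sec. 4.4]. Let $Y_1\sim\mu$ and $Y_0\sim\nu$ be independent. *Enumeration* returns $a_1Y_1+a_0Y_0$. *REINFORCE* draws $b$ with probability $p_b$ and returns $(1+s_b\varepsilon)Y_b$.

### 2.2 Equations

A *flip program* is a finite tree
$$t::=y\mid t_1\oplus_a t_0,\qquad y\in\mathbb D.$$
A leaf returns $y$, and $t_1\oplus_a t_0$ flips a coin and runs the selected branch. The dual numbers record the values and derivatives of the program's expressions at the current $\theta$. A rule turns $t$ into a random dual number $Y_t$. We write $V(t)=\operatorname{Var}\dot Y_t$, and $V_{\mathrm R}(t)$ for this variance under REINFORCE.

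Finite probabilistic choice is axiomatized by three equations [Stone 1949]:
$$
\begin{aligned}
&\textbf{Sym}&& t_1\oplus_a t_2=t_2\oplus_{1-a}t_1,\\
&\textbf{Assoc}&& (t_1\oplus_{a'}t_2)\oplus_a t_3=t_1\oplus_{aa'}(t_2\oplus_c t_3),\quad c=\tfrac{a(1-a')}{1-aa'},\\
&\textbf{Drop}&& t\oplus_a t=t.
\end{aligned}
$$
We also use a very weak form of Drop:
$$\textbf{Drop}_0\qquad y\oplus_p y=y\qquad\text{for a leaf }y\text{ and real }p.$$

**Definition 2.2** (respecting an equation). A rule respects an equation *in distribution* if both sides have the same law whenever arbitrary integrable laws are substituted for the subprograms $t,t_i$. It respects the equation *in variance* if applying the equation anywhere in a flip program leaves $V$ unchanged.

Define the *weight* of a leaf to be the product of the numbers $a_b$ along its path. Sym and Assoc preserve leaf weights. The outputs of enumeration and REINFORCE depend only on the weighted leaves, so both rules respect Sym and Assoc in distribution. Both also respect $\mathrm{Drop}_0$.

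**Lemma 2.3** (reordering). *Sym and Assoc together derive*
$$(t_{11}\oplus_{a'}t_{10})\oplus_a(t_{01}\oplus_{a'}t_{00})=(t_{11}\oplus_a t_{01})\oplus_{a'}(t_{10}\oplus_a t_{00}).$$

*Proof.* Regard the $t_{ij}$ as leaves. Any two binary trees on the same leaves are connected by commutativity and associativity moves. Each move can be performed on a labeled tree, because the map $(a,a')\mapsto(aa',c)$ is a bijection on pairs of flip parameters. The moves preserve leaf weights, and the shape and leaf weights of a tree determine its labels. Both sides give $t_{ij}$ the weight $a_ia'_j$. ∎

## 3 Warm-up: Dead Code Is Never Free

A *sampling rule* is a rule implemented by a randomized algorithm that makes an almost surely finite number $N$ of calls to its continuation. Each call returns a fresh independent sample. The algorithm may choose calls adaptively and may return any measurable function of what it has seen.

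**Theorem 3.1** (the price of dead code). *Let $T$ be a correct sampling rule, and let $\dot p\ne0$. Let $L$ be a real random variable with finitely many values and variance $\sigma^2>0$, and let $\mu$ be the law of $L+0\varepsilon$. If $Y\sim T_a(\mu,\mu)$, then $\dot Y$ is not almost surely zero. In particular, $T$ does not respect Drop in distribution.*

*If $N$ is bounded, then*
$$\operatorname{Var}(\dot Y)\;\mathbb E N\ \ge\ 4\dot p^{\,2}\sigma^2,$$
*and enumeration attains equality.*

*Proof.* For small real $\tau$, tilt $\mu$ by the density $1+\tau(L-\mathbb EL)$ on branch $1$, and by $1-\tau(L-\mathbb EL)$ on branch $0$. The two means become $\mathbb EL\pm\tau\sigma^2$.

Let $L_i$ be the result of call $i$, and let $\eta_i=\pm1$ according to its branch. Correctness and a change of measure on each event $\{N=n\}$ give
$$2\dot p\sigma^2\tau=\mathbb E\Big[\dot Y\prod_{i\le N}\big(1+\tau\eta_i(L_i-\mathbb EL)\big)\Big],$$
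where the expectation is under the untilted laws. So $\dot Y$ cannot vanish almost surely.

If $N$ is bounded, the right side is a polynomial in $\tau$. Comparing coefficients gives $\mathbb E\dot Y=0$ and $\mathbb E[\dot YM]=2\dot p\sigma^2$, where $M=\sum_{i\le N}\eta_i(L_i-\mathbb EL)$. The summands are martingale differences, so $\mathbb EM^2=\sigma^2\mathbb EN$. Cauchy–Schwarz gives the bound.

Enumeration has $N=2$ and $\dot Y=\dot p(L_1-L_2)$, so it attains equality. ∎

Thus no correct sampling rule gives the same estimator to the first and third programs of the introduction. We must give up Drop, and we now ask what can be kept.

## 4 Reordering Independent Choices

This section applies to any primitive whose result type is discrete or non-smooth. Its results range over a standard Borel space $X$, and a continuation may depend measurably on the result.

### 4.1 Weighted Rules

**Definition 4.1** (weighted rule). A *weighted rule* on $X$ draws a random finite list of pairs $(x_i,w_i)\in X\times(\mathbb D\setminus\{0\})$, with
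$$\mathbb E\Big(\sum_i|\bar w_i|+|\dot w_i|\Big)^2<\infty.$$
Given a continuation $k$, it draws $Y_i\sim k(x_i)$ independently and returns $\sum_iw_iY_i$.

A call is *primal* if $\bar w_i\ne0$. The rule is *positive* if all $\bar w_i\ge0$, and *single-call* if the list always has length at most one.

Enumeration and REINFORCE are positive weighted rules. So are the importance-sampling, leave-one-out and weak-derivative rules of Lew et al. [2023, Appx. B], whenever their weights are square-integrable.

For measurable $A\subseteq X$, put
$$U_A=\sum_{x_i\in A}w_i,\qquad \pi(A)=\mathbb EU_A.$$
The rule is *exact* if every $U_A$ is almost surely constant. It is *nondegenerate* if there are disjoint sets $A_1,A_2$ with $\bar\pi(A_1),\bar\pi(A_2)\neq0$. For an unbiased rule, $\bar\pi$ is the distribution of the primitive, so nondegeneracy says that the primitive is not deterministic.

### 4.2 Covariances as Ring Elements

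Let $\mathbb T=\mathbb R[\varepsilon_1,\varepsilon_2]/(\varepsilon_1^2,\varepsilon_2^2)$, and for dual numbers put
$$u\otimes v=(\bar u+\dot u\varepsilon_1)(\bar v+\dot v\varepsilon_2).$$
We use a bar for the constant coefficient of an element of $\mathbb T$. An element is invertible exactly when this coefficient is nonzero.

For random dual numbers, define
$$\operatorname{Cov}(U,W)=\mathbb E[U\otimes W]-\mathbb EU\otimes\mathbb EW\in\mathbb T.$$
Its four coefficients are the four scalar covariances. For constants $c,d\in\mathbb D$ we have $\operatorname{Cov}(cU,dW)=(c\otimes d)\operatorname{Cov}(U,W)$.

To a weighted rule we associate
$$
\Lambda(A)=\mathbb E\sum_{x_i\in A}w_i\otimes w_i,\qquad
\Gamma(A,B)=\operatorname{Cov}(U_A,U_B),
$$
$$
\Delta(A,B)=\Lambda(A\cap B)-\pi(A)\otimes\pi(B).
$$
Then $\Gamma-\Delta$ collects the cross terms between different calls:
$$\Gamma(A,B)-\Delta(A,B)=\mathbb E\sum_{i\ne j}\mathbf 1_A(x_i)\mathbf 1_B(x_j)\,w_i\otimes w_j.\tag{1}$$
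So single-call rules have $\Gamma=\Delta$, while exact rules have $\Gamma=0$. Both $\Gamma$ and $\Delta$ extend to finite $\mathbb T$-valued measures on $X^2$.

**Lemma 4.2** (one step). *Suppose $k(x)$ has bounded mean $f(x)$ and bounded covariance $C(x)$. Then the output has covariance*
$$\iint f(x)\otimes f(y)\,\Gamma(dx,dy)+\int C\,d\Lambda.$$

*Proof.* Given the list, the output has mean $\sum_iw_if(x_i)$ and covariance $\sum_i(w_i\otimes w_i)C(x_i)$. Apply the law of total covariance. ∎

Now take weighted rules $\Pi$ on $X$ and $\Pi'$ on $X'$, and use primes for the quantities of $\Pi'$. For bounded measurable $h:X\times X'\to\mathbb D$, let $Y_h$ be the estimator of

`x ← Π; x' ← Π'; return h(x,x')`,

and let $Y'_h$ be the estimator with the first two statements exchanged. For each order we use the same random lists for all $h$, so both estimators are $\mathbb D$-linear in $h$. We say that the rules *commute in variance* if $\operatorname{Var}\dot Y_h=\operatorname{Var}\dot Y'_h$ for every $h$.

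**Lemma 4.3** (effect of reordering). *For $h=\mathbf 1_{A\times A'}$ and $g=\mathbf 1_{B\times B'}$,*
$$\operatorname{Cov}(Y_h,Y_g)-\operatorname{Cov}(Y'_h,Y'_g)=\Delta(A,B)\,\Gamma'(A',B')-\Gamma(A,B)\,\Delta'(A',B').$$

*Proof.* Each call of the outer rule runs an independent copy of the inner rule. Conditioning on the outer list gives
$$
\begin{aligned}
\operatorname{Cov}(Y_h,Y_g)&=\Gamma(A,B)\,\big(\pi'(A')\otimes\pi'(B')\big)+\Lambda(A\cap B)\,\Gamma'(A',B'),\\
\operatorname{Cov}(Y'_h,Y'_g)&=\Gamma'(A',B')\,\big(\pi(A)\otimes\pi(B)\big)+\Lambda'(A'\cap B')\,\Gamma(A,B).
\end{aligned}
$$
Subtract the two lines. ∎

### 4.3 Which Rules Commute

**Theorem 4.4** (commuting rules). *Let $\Pi$ and $\Pi'$ be nondegenerate weighted rules.*

1. *They commute in variance if and only if $\Gamma=\kappa\Delta$ and $\Gamma'=\kappa\Delta'$ for a common $\kappa\in\mathbb T$. Each rule determines this $\kappa$ uniquely.*
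2. *If they are positive and commute in variance, then either both are exact and $\kappa=0$, or both make at most one primal call and $\bar\kappa=1$.*
3. *If $\Pi$ commutes in variance with `uniform`, there is a single-call rule with the same mean and no larger variance on every continuation with bounded second moments.*

*Proof.* **(1)** Suppose the rules commute in variance. Polarization shows that $\operatorname{Cov}(\dot Y_h,\dot Y_g)$ is the same in both orders. Replacing $h$ by $\varepsilon h$ replaces $\dot Y_h$ by $\bar Y_h$, so the other three scalar covariances agree too. By Lemma 4.3,
$$\Gamma(A,B)\,\Delta'(A',B')=\Delta(A,B)\,\Gamma'(A',B').\tag{2}$$

Let $A_1',A_2'$ witness the nondegeneracy of $\Pi'$. Then $\Delta'(A'_1,A'_2)=-\pi'(A'_1)\otimes\pi'(A'_2)$ is invertible. Put $\kappa=\Gamma'(A'_1,A'_2)/\Delta'(A'_1,A'_2)$. Equation (2) gives $\Gamma=\kappa\Delta$. Substituting witnesses for $\Pi$ into (2) gives $\Gamma'=\kappa\Delta'$. Uniqueness follows from the same invertibility.

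Conversely, a common $\kappa$ makes the difference in Lemma 4.3 vanish. For general $h,g$, that difference is the integral of $h\otimes g$ against a finite measure. The measure vanishes on rectangles, so it is zero.

**(2)** By (1) and positivity, $(\bar\kappa-1)\bar\Delta(A,B)\ge0$ for all $A,B$. If $\bar\kappa=1$, equation (1) with $A=B=X$ shows that two primal calls almost surely never occur together. The same holds for $\Pi'$.

Suppose $\bar\kappa\ne1$. Take witnesses $A_1,A_2$, and write $q_i=\bar\pi(A_i)>0$ and $\lambda_i=\bar\Lambda(A_i)>0$. On these two sets, $\bar\Delta$ is the matrix
$$H=\begin{pmatrix}\lambda_1-q_1^2&-q_1q_2\\-q_1q_2&\lambda_2-q_2^2\end{pmatrix}.$$
The off-diagonal entry forces $\bar\kappa<1$. The diagonal entries then force $\lambda_i\le q_i^2$. Hence
$$\det H=(q_1^2-\lambda_1)(q_2^2-\lambda_2)-q_1^2q_2^2<0,$$
and $H$ is indefinite. But $\bar\kappa H$ is the covariance matrix of $(\bar U_{A_1},\bar U_{A_2})$, so $\bar\kappa=0$.

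Every $\bar U_A$ is therefore constant, and only the $\varepsilon_1\varepsilon_2$ coefficient of $\Gamma$ can be nonzero. It follows that $\kappa=c\,\varepsilon_1\varepsilon_2$ for a real $c$. Now $cH$ is the covariance matrix of $(\dot U_{A_1},\dot U_{A_2})$, so $c=0$. Both rules are exact.

**(3)** The rule for `uniform` is single-call, so $\kappa=1$ and the cross terms (1) vanish.

Regard weights as vectors in $\mathbb R^2$. With respect to a finite dominating measure $\rho$, write $d\pi=u\,d\rho$ and $d\Lambda=M\,d\rho$, where $M(x)$ is a positive semidefinite $2\times2$ matrix. For bounded $\phi:X\to\mathbb R^2$, the variable $\sum_i\phi(x_i)\cdot w_i$ has mean $\int\phi\cdot u\,d\rho$ and second moment $\int|M^{1/2}\phi|^2d\rho$. Therefore
$$\Big(\int\phi\cdot u\,d\rho\Big)^2\le\int|M^{1/2}\phi|^2\,d\rho.$$
By the Riesz representation theorem, $u=M^{1/2}\gamma$ for some $\gamma:X\to\mathbb R^2$ with $\int|\gamma|^2d\rho\le1$.

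Define a new rule that draws $x$ from the subprobability $|\gamma|^2d\rho$ and gives it weight $u(x)/|\gamma(x)|^2$. It makes no call with the remaining probability, or when this weight is zero. The new rule has the same $\pi$. Where $\gamma\ne0$, its matrix density is
$$\frac{M^{1/2}\gamma\gamma^{\mathsf T}M^{1/2}}{|\gamma|^2}\preceq M,$$
and elsewhere it is zero.

Neither rule has cross terms. So, for either rule, the second moment of the output's tangent is the integral of $\mathbb E[\psi^{\mathsf T}(\cdot)\,\psi]$ applied to its matrix density, where $\psi=(\dot Y,\bar Y)$ and $Y\sim k(x)$. This quantity is monotone in the matrix, which proves the claim. ∎

**Corollary 4.5.** *Suppose a library of unbiased, positive, nondegenerate weighted rules commutes pairwise in variance. If some primitive in it has infinite support, then every rule in it makes at most one primal call.*

*Proof.* For an exact rule, $U_A=\pi(A)$ holds almost surely for all $A$ in a countable generating algebra. Then $\pi=\sum_iw_i\delta_{x_i}$ has finite support. So the rule for the given primitive is not exact, and Theorem 4.4(2) applies to every pair that includes it. ∎

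For example, the leave-one-out rule for `flip` makes several primal calls and is not exact. It therefore fails to commute even with a second copy of itself. The Poisson weak-derivative rule has weights $1-\dot\theta\varepsilon$ and $\dot\theta\varepsilon$. Its cross terms are nonzero when $\dot\theta\ne0$, so it then fails to commute with `uniform`.

Single-call rules, on the other hand, commute in distribution. Both orders draw $(x,w)$ and $(x',w')$ independently and multiply one continuation sample by $ww'$. Such rules can be implemented by carrying a dual-number weight, with no continuations. In this sense, every variance reduction that a weighted rule obtains from calling its continuation repeatedly is paid for in commutativity.

## 5 Reassociating Choices

A *weighted rule for flip* is a family $(\Pi_a)$ of weighted rules on $\{0,1\}$ with two properties:

- It is correct, that is, $\pi_a(\{b\})=a_b$.
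- Its weights are real whenever $a$ is real.

The second condition says that a program which does not depend on $\theta$ receives the derivative estimate $0$.

**Theorem 5.1** (rigidity of variance). *Suppose a weighted rule for flip respects Sym, Assoc and $\mathrm{Drop}_0$ in variance. Then there is a real $\kappa\ge0$ with the following properties.*

1. *$V(t)=\kappa\,V_{\mathrm R}(t)$ for every flip program $t$.*
2. *If $\kappa<1$, and every path of $t$ makes $n$ flips of primal probability $\frac12$, then the estimator evaluates at least $(2-\kappa)^n$ leaves in expectation.*
3. *If the rule is positive, then $\kappa\in\{0,1\}$. If $\kappa=0$, it returns the same exact value as enumeration on every flip program. If it is positive and $\kappa=1$, it is REINFORCE.*

*Proof.* **Step 1: one invariant for all flips.** By Lemma 2.3, any two rules $\Pi_a,\Pi_{a'}$ commute in variance. By Theorem 4.4(1), $\Gamma_a=\kappa\Delta_a$ with the same $\kappa$ for all $a$. For real $a$, both $\Gamma_a$ and $\Delta_a$ are real, so $\kappa$ is real.

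If $\kappa=0$, every $\Pi_a$ is exact. By induction, $Y_t$ is then constant for every flip program, and (1) holds. In Steps 2 and 3 assume $\kappa\ne0$.

**Step 2: a multiplicative invariant.** Put
$$S(t)=\operatorname{Cov}(Y_t,Y_t)+\kappa\,\mathbb EY_t\otimes\mathbb EY_t.$$
Substituting $\Gamma_a=\kappa\Delta_a$ into Lemma 4.2 gives
$$S(y)=\kappa\,y\otimes y,\qquad S(t_1\oplus_a t_0)=\sum_b\Lambda_a(\{b\})\,S(t_b).\tag{3}$$

Multiplying all leaves by $c\in\mathbb D$ multiplies $Y_t$ by $c$, and takes an instance of any of our equations to another instance. The tangent of $cY_t$ is $\bar c\dot Y_t+\dot c\bar Y_t$. So the equations preserve the variance of every linear functional of $Y_t$, and hence its covariance. They also preserve its mean, so they preserve $S$.

Write $\Lambda(a)=\Lambda_a(\{1\})$. Apply Sym with leaves $0,1$, and Assoc with leaves $1,0,0$. By (3),
$$\Lambda_a(\{0\})=\Lambda(1-a),\qquad \Lambda(aa')=\Lambda(a)\Lambda(a').\tag{4}$$

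For real $p$, $\mathrm{Drop}_0$ says that the total weight $U_{\{0,1\}}$ is constant. Hence
$$0=\Gamma_p(\{1\},\{0,1\})=\kappa(\Lambda(p)-p),$$
and $\Lambda(p)=p$. Since $\kappa p(1-p)=\operatorname{Var}U_{\{1\}}\ge0$, we have $\kappa>0$.

**Step 3: tangents act without noise.** Let $a=p(1+s\varepsilon)$ and $\lambda(a)=\bar\Lambda(a)$. Because $\kappa(\lambda(a)-p^2)=\operatorname{Var}\bar U_{\{1\}}$, we have $\lambda(a)\ge p^2>0$. We can therefore factor
$$\Lambda(a)=\lambda(a)\,(1+u\varepsilon_1)(1+u\varepsilon_2)(1+v\varepsilon_1\varepsilon_2),$$
where
$$u=\frac{\mathbb E\sum_{x_i=1}\bar w_i\dot w_i}{\lambda(a)},\qquad v=\frac{\mathbb E\sum_{x_i=1}(\dot w_i-u\bar w_i)^2}{\lambda(a)}\ge0.$$
When such elements are multiplied, the $\lambda$'s multiply, while the $u$'s and the $v$'s add.

Let $a^*=p(1-s\varepsilon)$. Then $aa^*=p^2$ is real, so (4) gives $v(a)+v(a^*)=0$. Both terms are nonnegative, so $v(a)=0$. Thus every weight on branch $1$ satisfies $\dot w_i=u\bar w_i$, and correctness gives $u=s$.

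For real $r\in(0,1)$ we have $\Lambda(ra)=r\Lambda(a)$. So $e(s)=\lambda(a)/p$ does not depend on $p$. The bound $\lambda(a)\ge p^2$, with $p\to1$, gives $e(s)\ge1$. But $e(s)e(-s)=1$ by (4), so $e(s)=1$. We conclude that
$$\Lambda_a(\{b\})=p_b\,(1+s_b\varepsilon)\otimes(1+s_b\varepsilon).\tag{5}$$

REINFORCE has exactly these values of $\Lambda$, and it has $\kappa=1$. By (3), our $S$ is $\kappa$ times the $S$ of REINFORCE. The means agree, so (1) follows.

**Step 4: cost.** Write $Z_b=\bar U_{\{b\}}$. For every $\kappa\ge0$, we have
$$Z_1+Z_0=1\ \text{ almost surely},\qquad \mathbb E[Z_1Z_0]=(1-\kappa)p_1p_0.$$
For $\kappa=0$ this is exactness. For $\kappa>0$ it follows from $\Gamma=\kappa\Delta$ and (5).

So there is always at least one primal call. Moreover, $Z_1Z_0\le\frac14$, and $Z_1Z_0=0$ unless both branches receive primal calls. At $p=\frac12$, both branches therefore receive them with probability at least $1-\kappa$. The expected number of primal calls is at least $2-\kappa$. Each call runs its branch afresh, and induction on $n$ gives (2).

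**Step 5: positive rules.** Theorem 4.4(2) gives $\kappa\in\{0,1\}$, and Step 1 dealt with $\kappa=0$. If $\kappa=1$, there is at most one primal call. By (5), every weight on branch $b$ is a real multiple of $1+s_b\varepsilon$, so every call is primal. By Step 4, there is exactly one call and its primal weight is $1$. Correctness forces it to choose $b$ with probability $p_b$. This is REINFORCE. ∎

In particular, a rule of this kind that improves on REINFORCE for one flip program improves on it by the same factor for all of them, and takes exponential time. The next result shows that the base $2-\kappa$ is optimal and that positivity is needed in part (3).

**Proposition 5.2** (sharpness). *For every $\kappa\in[0,1]$ and $\delta\in(0,1)$, some weighted rule for flip has $V=\kappa V_{\mathrm R}$ on all flip programs and makes at most $2-\kappa+4\delta$ calls per flip in expectation. It respects Sym, Assoc and $\mathrm{Drop}_0$ in variance.*

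*Proof.* Use REINFORCE's list with probability $\kappa$, and enumeration's list otherwise. Independently, with probability $\delta$, append two calls to each branch $b$, with weights
$$\pm(1+s_b\varepsilon)\sqrt{\frac{(1-\kappa)p_1p_0}{2\delta}}.$$
Omit them if $\kappa=1$.

The appended weights cancel in every $U_A$. So the rule is correct, and its $\Gamma$ is $\kappa$ times that of REINFORCE. It satisfies (5), because
$$\kappa p_b+(1-\kappa)p_b^2+(1-\kappa)p_1p_0=p_b.$$
Hence $\Gamma=\kappa\Delta$, and recursion (3) gives $V=\kappa V_{\mathrm R}$. The equations preserve $V_{\mathrm R}$, so they preserve $V$. ∎

## 6 Beyond Weighted Rules

We now allow every rule in the sense of Definition 2.1. In exchange, we ask that the equations hold in distribution, and we include the reordering of a flip with `uniform`.

A rule *commutes with `uniform` in distribution* if
$$T_a\Big(\int_0^1\mu_u\,du,\int_0^1\nu_u\,du\Big)=\int_0^1T_a(\mu_u,\nu_u)\,du\tag{6}$$
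for all measurable families of integrable laws whose mixtures are integrable.

*REINFORCE with baseline $\beta\in\mathbb R$* draws $b$ with probability $p_b$, draws $Y$ from that branch, and returns $Y+s_b(\bar Y-\beta)\varepsilon$.

**Theorem 6.1** (characterization of REINFORCE). *A correct rule for flip respects Sym, Assoc and $\mathrm{Drop}_0$ in distribution and satisfies (6) if and only if it is REINFORCE with a constant baseline.*

*Proof.* REINFORCE is correct and has all four properties. The rule with baseline $\beta$ is its conjugate under the translation $y\mapsto y-\beta$, so it has them too. We prove the converse.

**Step 1: linearity.** Put $K_a(x,y)=T_a(\delta_x,\delta_y)$. Any coupling $\gamma$ of $\mu$ and $\nu$ is a measurable image of the uniform distribution. So (6), applied to point masses, gives
$$T_a(\mu,\nu)=\int K_a\,d\gamma\tag{7}$$
for every coupling $\gamma$. Two different couplings of a pair of two-point laws give
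$$K_a(x,y)+K_a(x',y')=K_a(x,y')+K_a(x',y).\tag{8}$$

Let $\mathcal M$ be the space of finite signed measures on $\mathbb D$ with total mass zero and finite first moment, under the total variation norm. Define
$$L_a\sigma=\int K_a(x,y)\,\sigma(dx),\qquad\sigma\in\mathcal M.$$
By (8), this does not depend on $y$. By (7),
$$T_a(\mu,\nu)-T_a(\mu',\nu)=L_a(\mu-\mu').$$
Thus $L_a$ maps $\mathcal M$ to itself. It is a contraction, since it integrates against a Markov kernel. Varying the first argument in Assoc gives $L_aL_{a'}=L_{aa'}$.

**Step 2: constant flips.** For real $p$, $\mathrm{Drop}_0$ and (8) give
$$K_p(x,y)+K_p(y,x)=\delta_x+\delta_y.$$
So $K_p(x,y)$ is supported on $\{x,y\}$. Correctness forces $K_p(x,y)=p\delta_x+(1-p)\delta_y$. Hence $L_p=p\,\mathrm{id}$.

**Step 3: a group of isometries.** For $a=p(1+s\varepsilon)$, put $J_s=L_a/p$. This does not depend on $p$, because $L_{ra}=rL_a$ for real $r\in(0,1)$. Letting $p\to1$ shows that $\|J_s\|\le1$. Also $J_sJ_{s'}=J_{s+s'}$ and $J_0=\mathrm{id}$. Each $J_s$ is therefore a surjective linear isometry of $\mathcal M$.

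**Step 4: the isometries move points.** The extreme points of the unit ball of $\mathcal M$ are the measures $\frac12(\delta_x-\delta_{x'})$ with $x\ne x'$. Indeed, a measure in the ball gives mass at most $\frac12$ to $x$ and at least $-\frac12$ to $x'$, and only this measure attains both bounds. Any other measure of norm one has a positive or negative part that can be split.

Surjective linear isometries preserve extreme points, so
$$J_s(\delta_x-\delta_{x'})=\delta_z-\delta_{z'}$$
for some $z\neq z'$. Then $K_a(x,y)=K_a(x',y)+p(\delta_z-\delta_{z'})$ gives mass at least $p$ to $z$. Taking $p>\frac12$ shows that $z$ depends only on $s$ and $x$. Write $z=\phi_s(x)$. Exchanging $x$ and $x'$ gives $z'=\phi_s(x')$.

By correctness, $L_a(\delta_x-\delta_{x'})$ has first moment $a(x-x')$. Therefore
$$\phi_s(x)=(1+s\varepsilon)x+c(s)$$
for some $c(s)\in\mathbb D$. Moreover, $\phi_s\circ\phi_{s'}=\phi_{s+s'}$.

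**Step 5: identifying the rule.** By Step 4 and Sym, the signed measure
$$R=K_a(x,y)-p_1\delta_{\phi_{s_1}(x)}-p_0\delta_{\phi_{s_0}(y)}$$
depends on neither $x$ nor $y$. Its negative part is supported on $\{\phi_{s_1}(x),\phi_{s_0}(y)\}$ for every $x,y$. The maps $\phi_s$ are bijections, so two such supports can be chosen disjoint. Thus $R\ge0$. Its total mass is zero, so $R=0$.

Correctness now says that $p_1c(s_1)+p_0c(s_0)=0$. Every pair $s_1>0>s_0$ occurs for some $a$, with $p_1s_1+p_0s_0=0$. Hence $c(s_1)/s_1=c(s_0)/s_0$ for all such pairs. Together with $c(0)=0$, this gives $c(s)=sc$ for a fixed $c\in\mathbb D$.

The group law for $\phi_s$ reduces to $ss'\varepsilon c=0$. So $c=-\beta\varepsilon$ for a real $\beta$, and
$$\phi_s(x)=x+s(\bar x-\beta)\varepsilon.$$
By (7), $T$ is REINFORCE with baseline $\beta$. ∎

## 7 Summary

All rules in the table are correct rules for `flip`.

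| Class of rules | Required invariance | Result |
|---|---|---|
| Sampling | Drop, in distribution | Impossible |
| Weighted | Reordering with `uniform`, in variance | No better than a single call |
| Weighted | Sym, Assoc, $\mathrm{Drop}_0$, in variance | Variance $\kappa V_{\mathrm R}$, with exponential cost if $\kappa<1$ |
| Positive weighted | Sym, Assoc, $\mathrm{Drop}_0$, in variance | Exact enumeration or REINFORCE |
| Arbitrary | Sym, Assoc, $\mathrm{Drop}_0$ and reordering with `uniform`, in distribution | REINFORCE with a constant baseline |

## 8 Related Work

**Compositional gradient estimation.** The interface we study, and all the named rules, come from Lew et al. [2023] or from the literature they build on [Williams 1992; Mohamed et al. 2020; van Krieken et al. 2021]. Becker et al. [2024] apply ADEV to programmable variational inference. Arya et al. [2026] derive estimators by composing program transformations with inference and AD. These works construct estimators and establish unbiasedness. Parmas and Sugiyama [2021] describe a space of single-sample estimators that contains both REINFORCE and reparameterization. We know of no earlier classification of derivative rules by the program equations they respect.

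**Equations for probabilistic programs.** The equations of Section 2 are those of Stone [1949]. Staton [2017] established the reordering law for a general probabilistic language. Vandikas et al. [2026] observe that a sampling semantics for generators invalidates both reordering and the removal of an unused flip. Our results concern a different obstruction, which arises from estimating a derivative without bias.

**Characterization theorems.** Theorem 5.1 resembles Chentsov's [1982] theorem that invariance determines the Fisher metric up to a scalar. Indeed, when all leaves equal $1$, $V_{\mathrm R}$ is the Fisher information of the execution trace. Our hypotheses concern a sampling algorithm, and the scalar constrains its running time. Karwowski et al. [2026] study the information geometry of programs compositionally, using scores. The reordering law is the bisymmetry equation of Aczél [1948], and deriving a formula from regrouping laws follows the tradition of characterizations of entropy [Leinster 2021].

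Two proof devices are borrowed. The inequality in Theorem 3.1 is an application of the sequential Cramér–Rao argument of Wolfowitz [1947]. The use of extreme points in Theorem 6.1 follows the usual proof of the Banach–Stone theorem.

## 9 Discussion

**Shared randomness.** Our results use the independence of repeated calls to a continuation. Estimators that couple several executions, such as those of Arya et al. [2022], have a richer interface and are not covered. Theorem 3.1 shows that some change of interface is necessary to make dead code free.

**Smooth result types.** Section 4 tests rules with indicator functions of their results. It therefore does not classify rules, such as reparameterization, whose continuations must be smooth.

**Nonlinear rules and variance.** Theorem 5.1 assumes only invariance of the variance, but is restricted to weighted rules. Theorem 6.1 covers all rules, but assumes invariance in distribution. We do not know whether a nonlinear, adaptive rule can keep its variance invariant and improve uniformly on REINFORCE at subexponential cost.
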